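# The Misdetection–False-Alarm Trade-Off of Energy-Limited Unsourced Multiple Access With Random User Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngo, Lancho, Durisi, and Graell i Amat bounded the misdetection (MD) and false-alarm (FA) probabilities of Gaussian unsourced multiple access with a random, unknown number of users. At targets of $10^{-3}$, their bound needs 3–4 dB more energy than Polyanskiy's bound for a known number. They left open whether this loss is fundamental, and how to obtain a general converse. We prove a closed-form random-coding bound for framelength $n$ and per-user signal-to-noise ratio below $1-3/(2n)$. Its FA guarantee holds for every number of active users. We also prove a converse for all codes under Poisson or binomial activity. For 128 bits, 19200 complex channel uses, Poisson activity with mean 50, and both targets $10^{-3}$, the minimum energy per bit lies between 0.08 and 0.36 dB. The earlier bound gives 4.88 dB, and Polyanskiy's gives 0.72 dB. Finally, we determine the optimal MD probability up to a factor $1+o(1)$ at Poisson loads below an explicit critical value. Here the payload of $L$ nats grows, $n\gg L^2$, the load and inverse targets grow at suitable subexponential rates, and the FA target is at most of the order of the MD probability.

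## I. Introduction

Many Internet of Things devices wake up at random times and send a short packet on a small energy budget. Polyanskiy [2] modeled such traffic by unsourced multiple access, in which users share a codebook and the receiver returns an unordered list of messages. His achievability bound assumes that the receiver knows how many users are active.

Ngo *et al.* [1] removed this assumption. Their decoder estimates the number of users and then minimizes Euclidean distance over lists whose size is near the estimate. A narrow range of sizes causes error floors, while a wide range raises the energy that their bound requires. As a result, their main theorem [1, Th. 1] is 3–4 dB above the bound of [2] at targets of $10^{-3}$. Their converse covers only decoders of this form and random codebook ensembles.

Later finite-blocklength bounds for random activity keep the estimation step. Gao *et al.* [3] treat multiple-antenna fading channels with spherical codebooks and a maximum a posteriori (MAP) metric. They also give single-user converses for that channel, one of which exploits binomial activity. Liu *et al.* [4] treat users with individual codebooks. For orthogonal signals and very short messages, Kazemi and Ozates [5] derive a joint MAP decoder without a separate estimation step. The Gaussian-channel bounds in [6], [7] assume a known number of users. That interference costs little at low load was seen in [8], and was established to first order for individual codebooks in [9]. To our knowledge, the MD–FA trade-off of the model in [1] has not been determined.

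*Contributions.* We replace [1, Th. 1] by a bound for a different decoder, which draws a list at random and then tests every remaining codeword against the residual. The drawing weights are superharmonic, so the untransmitted codewords can be averaged out in closed form. We obtain the following results.

- A random-coding bound whose FA probability is at most a prescribed level for every number of active users (Theorem 1).
- A converse for all codes, under a condition on the activity distribution that Poisson and binomial laws satisfy (Theorem 2).
- The asymptotically exact trade-off below a critical load, for Poisson activity in the energy-limited regime (8). For sufficiently small targets, the critical load is sharp (Theorem 3).
- The minimum energy per bit to within 0.28 dB at a benchmark point of [1]. The previously reported penalty is therefore not fundamental at this point (Corollary 1).

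Several ingredients come from other work. The FA probability is the false discovery rate of [10], and our thresholds have the form introduced there. Testing a column against a residual computed without it is the distilled conditional randomization test [11]. Related leave-one-out arguments control the false discovery rate in [12], [13], and a residual-based second step appears in [14]. A Gaussian-tail boundary resembling (9) is known for the sparse sequence model [15]. Drawing the decision at random follows [16], and superharmonic kernels are classical in estimation [17]. The converse tests against a silent user, as in [18].

*Paper Outline.* Section II gives the model and Section III the bounds. Section IV evaluates them, Section V discusses their scope, and Section VI concludes. Proofs are in the appendices.

*Notation.* We write $[M]=\{1,\dots,M\}$ and $(K)_t=K!/(K-t)!$. The standard normal density and tail function are $\phi$ and $Q$. The angle between two vectors is $\angle(\cdot,\cdot)$.

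## II. Random-Access Channel

A random number $\mathsf K_{\rm a}\sim P_{\mathsf K_{\rm a}}$ of users transmit over $n\ge2$ complex channel uses with unit-variance Gaussian noise. Each codeword has energy at most $nP$, and $E_{\rm b}/N_0=nP/\log_2M$. After scaling by $\sqrt2$, the channel is

$$\mathbf y=\sum_{i=1}^{\mathsf K_{\rm a}}\mathbf c_{w_i}+\mathbf z,\qquad \mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_N),\qquad \|\mathbf c_m\|\le a,$$

where $N=2n$ and $a=\sqrt{NP}$. The messages $w_i$ are independent and uniform on $[M]$. Let $S$ be the set of transmitted messages.

**Definition 1** ([1, Def. 1]). An $(M,n,\epsilon_{\rm MD},\epsilon_{\rm FA})$ random-access code consists of common randomness $\mathsf U$, a codebook determined by $\mathsf U$, and a decoder mapping $(\mathsf U,\mathbf y)$ to a list $\widehat W\subset[M]$, such that, with $0/0=0$,

$$P_{\rm MD}=\mathbb E\frac{|S\setminus\widehat W|}{|S|}\le\epsilon_{\rm MD},\qquad P_{\rm FA}=\mathbb E\frac{|\widehat W\setminus S|}{|\widehat W|}\le\epsilon_{\rm FA}.$$

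The probability that two users choose the same message is at most $\tilde p=\mathbb E\binom{\mathsf K_{\rm a}}2/M$.

## III. Random-Coding Bound

### A. Proposed Bound for $\mathsf K_{\rm a}$ Random and Unknown

Draw the codewords independently and uniformly on the sphere of radius $a$. For $W\subset[M]$, let $\mathbf c(W)=\sum_{m\in W}\mathbf c_m$ and $\mathbf r_W=\mathbf y-\mathbf c(W)$. Put $\nu=N-3$ and $\kappa=\sqrt{(N-1)/\nu}$.

The decoder first draws a list $W_0\subset[M]$ with probability proportional to

$$\Pi(W)=|W|!\,(\alpha/M)^{|W|}\,\|\mathbf r_W\|^{-d}.$$

It then outputs $W_0$ together with every $m\notin W_0$ for which

$$\sqrt\nu\,\cos\angle(\mathbf c_m,\mathbf r_{W_0})\ge\tau_{|W_0|+1}.\tag{1}$$

The codebook and the randomness of the draw form $\mathsf U$.

**Theorem 1** (Random-coding bound). Assume $a^2<\nu$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, $h>0$, $\delta\in(0,1/2]$, and thresholds $\tau_1\ge\dots\ge\tau_M$ with $\kappa Q(\tau_j)\le\beta j/M$. Let

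$$\sigma^2=\frac1{1-a^2/\nu},\quad \Gamma=\kappa\sigma^Ne^{-a^2/2},\quad \omega=\frac{1+\delta}{1-\delta},$$

$$\mu=(1+\delta)ha\sigma\sqrt{N/\nu},\quad g=\frac{\mu\omega^2P}{2\sqrt{1-\delta^2}}.$$

Suppose that $d\in(0,N-2)$ satisfies $d(N-2-d)\ge(N-1)\mu$. Then the scheme is an $(M,n,\epsilon_{\rm MD},\epsilon_{\rm FA})$ code with

$$\epsilon_{\rm FA}=\alpha+\beta,\qquad \epsilon_{\rm MD}=\sum_{K=1}^MP_{\mathsf K_{\rm a}}(K)\min\{1,\epsilon_K\}+\tilde p,\tag{2}$$

where

$$\epsilon_K=\Gamma2^{K+1}e^{-n\delta^2}+\frac{\Gamma}{(1-\alpha)^K}\min_{0\le t_0<K}\Big(q_{t_0}+\sum_{t=t_0+1}^{K-1}\min\{1,q_t-q_{t_0}\}\,p_t\Big),\tag{3}$$

$$q_t=\frac1{h\sqrt{2\pi}}\exp\Big(\frac{h^2\sigma^2}2-h(a\sigma-\tau_{K-t})+gt\Big),\tag{4}$$

$$p_t=\binom{K-1}t\inf_s\,C_t\exp\Big(\frac{s\nu}2(\gamma_t-1)-n\xi(1-\xi)\Big).\tag{5}$$

In (5),

$$\gamma_t=\Big(\frac{(M/\alpha)^t}{(K-1)_t}\Big)^{2/d},\qquad \xi=s(1-s)tP\,\frac{\nu-a^2}N,$$

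$$C_t=\frac{\kappa\omega\sigma}{\sqrt{2\pi\nu tP}}\Big(\frac1s+\frac1{\eta_t-s}\Big),\qquad \eta_t=\frac d{\nu(1+\delta)(1+\omega^2tP)},$$

and the infimum is over $0<s<\min\{1,\eta_t\}$ with $\xi\le\frac23(1-\delta)^2$. The FA bound also holds conditionally on every value of $\mathsf K_{\rm a}$, including zero.

*Proof:* See Appendix A. ∎

We make two observations about the bound.

i) The term $q_t$ controls the probability that a user fails (1) when $t$ other users are missing from $W_0$. The term $p_t$ controls the weight of such lists. A moderately unreliable first step is acceptable, since each missing user only adds a little noise to the residual.

ii) Unlike [1, Th. 1], the bound has no sum over estimates of $\mathsf K_{\rm a}$ or over the number of FAs. All FAs in $W_0$ together cost only the factor $(1-\alpha)^{-K}$.

### B. A Converse for All Codes

**Theorem 2** (Converse). Let $P_+=\mathbb P[\mathsf K_{\rm a}\ge1]$, and suppose that

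$$KP_{\mathsf K_{\rm a}}(K)\le\lambda P_{\mathsf K_{\rm a}}(K-1)\quad\text{for all }K\ge1.\tag{6}$$

Every $(M,n,\epsilon_{\rm MD},\epsilon_{\rm FA})$ code with $\lambda\epsilon_{\rm FA}<P_+M$ satisfies

$$\epsilon_{\rm MD}+\epsilon_{\rm FA}+\tilde p\ \ge\ P_+\,Q\Big(a-Q^{-1}\Big(\frac{\lambda\epsilon_{\rm FA}}{P_+M}\Big)\Big).\tag{7}$$

*Proof:* See Appendix B. ∎

Condition (6) holds for ${\rm Pois}(\lambda)$. It also holds for a binomial law with parameters $(\ell,p)$, $p<1$, and $\lambda=\ell p/(1-p)$.

### C. The Exact Trade-Off in the Energy-Limited Regime

Let $\mathsf K_{\rm a}\sim{\rm Pois}(\lambda)$, and let $n,P,\lambda,\epsilon_{\rm FA}$ depend on $L=\ln M\to\infty$. Let $\epsilon^*_{\rm MD}$ be the infimum of $P_{\rm MD}$ over all codes with $P_{\rm FA}\le\epsilon_{\rm FA}$. Define

$$\tau=Q^{-1}(\lambda\epsilon_{\rm FA}/M),\qquad x=a-\tau,\qquad \lambda_{\rm c}=2\sqrt2\,nxL^{-3/2}.$$

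We assume

$$x,\ \lambda,\ n/L^2\to\infty,\quad x=o(\sqrt L),\quad \ln(\lambda/\epsilon_{\rm FA})=o(x\sqrt L),\quad \epsilon_{\rm FA}=O(Q(x)).\tag{8}$$

The last two conditions follow from the others if, for example, $\lambda$ is polynomial in $L$ and $\epsilon_{\rm FA}=Q(x)$.

**Theorem 3** (Exact trade-off and critical load). Assume (8).

(a) If $\limsup\lambda/\lambda_{\rm c}<1$, then

$$\epsilon^*_{\rm MD}=(1+o(1))\,Q\Big(\sqrt{2nP}-Q^{-1}\Big(\frac{\lambda\epsilon_{\rm FA}}M\Big)\Big),\tag{9}$$

and the bound in Theorem 1 attains (9).

(b) If $\liminf\lambda/\lambda_{\rm c}>1$, then $\epsilon^*_{\rm MD}+2\epsilon_{\rm FA}\ge cx/\sqrt L$ for some $c>0$ and all large $L$. In particular, if $x^2\ge\ln L$, then $\epsilon^*_{\rm MD}/Q(x)\to\infty$.

*Proof:* See Appendix C. ∎

The $Q$-function in (9) is the miss probability of an interference-free matched filter with false-positive probability $\lambda\epsilon_{\rm FA}/M$ per codeword. Below $\lambda_{\rm c}$, interference thus costs not even a constant factor in the MD probability.

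## IV. Numerical Experiments

We use the setting of [1, Fig. 3]. The next result follows from explicit inequalities and involves no simulation.

**Corollary 1.** Let $M=2^{128}$, $n=19200$, $\epsilon_{\rm MD}=\epsilon_{\rm FA}=10^{-3}$, and $\mathsf K_{\rm a}\sim{\rm Pois}(\lambda)$.

(a) For $\lambda=50$, the minimum $E_{\rm b}/N_0$ lies between $0.08$ and $0.36$ dB.

(b) A single code with $E_{\rm b}/N_0<4$ dB meets both targets for all $\lambda\le300$.

*Proof:* See Appendix D. ∎

The table compares the bounds at $\lambda=50$. The first two values are those of [1, Fig. 3].

| Bound | $\mathsf K_{\rm a}$ | $E_{\rm b}/N_0$ |
|---|---|---|
| Achievability, [1, Th. 1] | unknown | 4.88 dB |
| Achievability, [2, Th. 1] | known | 0.72 dB |
| Achievability, Theorem 1 | unknown | 0.36 dB |
| Converse, Theorem 2 | unknown | 0.08 dB |

Part (b) is not optimized. It shows that the improvement extends over the range $25\le\lambda\le300$ evaluated in [1], where the reported values are 4.88–5.56 dB.

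## V. Discussion

### A. The Decoder

The bound in [1] deteriorates when the list size is free, which its authors tentatively attribute to wrong codewords fitting the noise. Under our weights, subtracting an independent codeword cannot increase $\|\mathbf r\|^{-d}$ on average, whatever the residual $\mathbf r$. No restriction on the list size is therefore needed. Like the decoders in [1], [2], ours is not computationally efficient.

### B. Scope of the Results

We do not claim that Theorem 1 improves on [1, Th. 1] for all parameters. It is designed for small $P$, since $\ln\Gamma\approx nP^2/2$. We also do not determine the trade-off above $\lambda_{\rm c}$, or when $\epsilon_{\rm FA}\gg\epsilon_{\rm MD}$. In the latter case the decoder can afford to output the whole codebook occasionally, and (7) is weak.

## VI. Conclusion

A random list followed by a residual test controls the FA probability without any estimate of the number of users. Under (8) and below the critical load, the resulting bound is asymptotically optimal among all codes. At the benchmark with 50 users on average, it improves on [1] by 4.5 dB and is within 0.28 dB of the converse.

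## Appendix A: Proof of Theorem 1

Below, $\mathbf c$ is uniform on the sphere of radius $a$ in $\mathbb R^N$. We use three standard facts.

- A uniform vector on a sphere is sub-Gaussian, with variance proxy equal to the squared radius divided by the dimension. Thus $\mathbb Ee^{\langle\mathbf v,\mathbf c\rangle}\le e^{P\|\mathbf v\|^2/2}$.
- For $\mathbf v\ne\mathbf 0$, the variable $\cos\angle(\mathbf v,\mathbf c)$ has density at most $\sqrt{(N-1)/(2\pi)}\,(1-u^2)^{\nu/2}$. Hence $\sqrt\nu\cos\angle(\mathbf v,\mathbf c)$ has density at most $\kappa\phi$.
- Integrating $\phi(u)\le\phi(h)e^{-h(u-h)}$ gives

$$Q(u)\le\frac{e^{h^2/2-hu}}{h\sqrt{2\pi}}\qquad(u\in\mathbb R,\ h>0).\tag{10}$$

**Lemma 1.** Let $\mathbf w$ be a sum of $t$ independent copies of $\mathbf c$. For $\xi\in[0,1]$ and $\delta\in(0,1/2]$,

$$\mathbb Ee^{-\xi\|\mathbf w\|^2/(2tP)}\le e^{-n(\xi-\xi^2/2)},\qquad \mathbb P\Big[\Big|\frac{\|\mathbf w\|}{a\sqrt t}-1\Big|>\delta\Big]\le2e^{-n\delta^2}.$$

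*Proof:* For $u\in[0,1]$, sub-Gaussianity gives

$$\mathbb Ee^{-u\|\mathbf v+\mathbf c\|^2/(2P)}\le e^{-nu}e^{-u(1-u)\|\mathbf v\|^2/(2P)}.$$

Apply this $t$ times, with $u_1=\xi/t$ and $u_{j+1}=u_j(1-u_j)\ge u_j-u_1^2$. Since $\sum_{j\le t}u_j\ge\xi-\xi^2/2$, the first claim follows.

The Chernoff bound with $\xi=2\delta-\delta^2$ bounds the lower tail by $e^{-n\xi^2/2}\le e^{-n\delta^2}$. For the upper tail, let $\mathbf g$ be standard normal in $\mathbb R^N$. Then

$$\mathbb Ee^{u\|\mathbf w\|^2}=\mathbb Ee^{\sqrt{2u}\langle\mathbf g,\mathbf w\rangle}\le\mathbb Ee^{utP\|\mathbf g\|^2},$$

so the chi-square Chernoff bound $e^{-n\delta^2}$ applies. ∎

**Lemma 2.** Let $\mathbf z\neq\mathbf 0$ and $\zeta>0$. Under the condition on $d$ in Theorem 1, both $f(\mathbf r)=\|\mathbf r\|^{-d}$ and $f(\mathbf r)=\|\mathbf r\|^{-d}\min\{1,\zeta e^{-\mu\cos\angle(\mathbf z,\mathbf r)}\}$ satisfy $\mathbb Ef(\mathbf r-\mathbf c)\le f(\mathbf r)$.

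*Proof:* With $u=\cos\angle(\mathbf z,\mathbf r)$, the Laplacian of $\|\mathbf r\|^{-d}e^{-\mu u}$ is

$$\|\mathbf r\|^{-d-2}e^{-\mu u}\big[-d(N-2-d)+\mu^2(1-u^2)+(N-1)\mu u\big].$$

The condition on $d$ implies $2\mu\le N-1$. The last two terms therefore sum to at most $(N-1)\mu$, and the Laplacian is nonpositive. The same holds for $\|\mathbf r\|^{-d}$.

Minima of superharmonic functions are superharmonic. Since $f\to\infty$ at the origin, $\min\{f,T\}$ is superharmonic on all of $\mathbb R^N$ for each constant $T$. Apply the mean-value inequality and let $T\to\infty$. ∎

### A. False Alarms

Fix the transmitted messages and some $m\notin S$. Condition on $\mathbf y$ and on all codewords except $\mathbf c_m$, which remains uniform. The normalizing constant of the draw is at least $Z_m=\sum_{W\not\ni m}\Pi(W)$, which does not depend on $\mathbf c_m$.

Message $m$ is output only if, for some $W\not\ni m$, either $W_0=W\cup\{m\}$, or $W_0=W$ and (1) holds. In both cases $|\widehat W|\ge|W|+1$. The expected contribution of $m$ to the FA fraction is thus at most

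$$\sum_{W\not\ni m}\frac{\mathbb E_{\mathbf c_m}\Pi(W\cup\{m\})+\Pi(W)\,\kappa Q(\tau_{|W|+1})}{(|W|+1)Z_m}\le\frac{\alpha+\beta}M.$$

Here Lemma 2 gave $\mathbb E_{\mathbf c_m}\Pi(W\cup\{m\})\le(|W|+1)(\alpha/M)\Pi(W)$. Summing over $m$ proves the FA claim.

### B. Change of Measure

At the cost of $\tilde p$, assume that $K\in[M]$ users send distinct messages. By symmetry, it suffices to show that a fixed $m\in S$ is missed with probability at most $\epsilon_K$. We have

$$\mathbb P[m\notin\widehat W]\le\mathbb E\sum_{W\not\ni m}\frac{\Pi(W)}{Z_m}\mathbb 1\{\sqrt\nu\cos\angle(\mathbf c_m,\mathbf r_W)<\tau_{|W|+1}\}.$$

The weights and residuals in this sum depend on $\mathbf c_m$ only through $\mathbf z+\mathbf c_m$. From now on we call this vector $\mathbf z$ and put $\rho=\|\mathbf z\|$. Relative to the law under which $\mathbf c_m$ is uniform and $\mathbf z$ is an independent standard normal vector, the pair has density $e^{\langle\mathbf c_m,\mathbf z\rangle-a^2/2}$.

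Let $\theta_W=\angle(\mathbf z,\mathbf r_W)$. To integrate out $\mathbf c_m$, use the density bound for its component along $\mathbf r_W$ and sub-Gaussianity in the other $N-1\ge\nu$ dimensions. The mean of the indicator times the density is at most

$$\kappa\int_{-\infty}^{\tau_{|W|+1}}\phi(u)\exp\Big(\frac{ua\rho\cos\theta_W}{\sqrt\nu}+\frac{a^2\rho^2\sin^2\theta_W}{2\nu}-\frac{a^2}2\Big)du=\kappa\,e^{a^2\rho^2/(2\nu)-a^2/2}\,Q\Big(\frac{a\rho\cos\theta_W}{\sqrt\nu}-\tau_{|W|+1}\Big).$$

The factor $e^{a^2\rho^2/(2\nu)}$ turns the standard normal density into $\sigma^N$ times the $\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$ density. Therefore

$$\mathbb P[m\notin\widehat W]\le\Gamma\,\mathbb E\sum_{W\not\ni m}\frac{\Pi(W)}{Z_m}\,Q\Big(\frac{a\rho\cos\theta_W}{\sqrt\nu}-\tau_{|W|+1}\Big).\tag{11}$$

In (11) and in the rest of this appendix, $S'=S\setminus\{m\}$ and $\mathbf y=\mathbf c(S')+\mathbf z$, where $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$ is independent of the codebook.

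### C. Averaging Over the Untransmitted Codewords

Let $\mathcal G$ be the event that $|\rho/(\sigma\sqrt N)-1|\le\delta$ and that every nonempty $A\subset S'$ satisfies

$$\Big|\frac{\|\mathbf c(A)\|}{a\sqrt{|A|}}-1\Big|\le\delta,\qquad |\cos\angle(\mathbf z,\mathbf c(A))|\le\delta.$$

Each condition fails with probability at most $2e^{-n\delta^2}$, so $\mathbb P[\mathcal G^c]\le2^{K+1}e^{-n\delta^2}$. The sum in (11) is at most one, so $\mathcal G^c$ contributes at most the first term of (3).

Define

$$\psi(\rho)=\frac{e^{h^2/2-ha\rho/\sqrt\nu}}{h\sqrt{2\pi}},\qquad H_t(\mathbf r)=\min\big\{1,\psi(\rho)e^{h\tau_{K-t}+\mu(1-\cos\angle(\mathbf z,\mathbf r))}\big\}.$$

Write $W=(S'\setminus A)\cup B$ with $A\subset S'$, $|A|=t$, and $B\cap S=\emptyset$. Then $\mathbf r_W=\mathbf v_A-\mathbf c(B)$, where $\mathbf v_A=\mathbf z+\mathbf c(A)$. On $\mathcal G$ we have $ha\rho/\sqrt\nu\le\mu$. Since $|W|+1\ge K-t$, (10) bounds the $Q$-factor in (11) by $H_t(\mathbf r_W)$.

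Replace $Z_m$ by the smaller quantity $Z'=\sum_{A\subset S'}\Pi(S'\setminus A)$. Neither $Z'$ nor $\mathcal G$ depends on the untransmitted codewords. Applying Lemma 2 once for each element of $B$ bounds the mean of $\|\mathbf r_W\|^{-d}H_t(\mathbf r_W)$ by $\|\mathbf v_A\|^{-d}H_t(\mathbf v_A)$. With $j=K-1-t$, the sum over $B$ then costs a factor of at most

$$\sum_{i\ge0}\frac{M^i}{i!}\frac{(j+i)!}{j!}\Big(\frac\alpha M\Big)^i=(1-\alpha)^{-j-1}\le(1-\alpha)^{-K}.$$

It remains to bound

$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{A\subset S'}\frac{\Pi(S'\setminus A)}{Z'}H_{|A|}(\mathbf v_A)\Big]\tag{12}$$

by the expression minimized in (3).

### D. Averaging Over the Transmitted Codewords

Fix $A$ with $|A|=t\ge1$, and put

$$b=\frac{\|\mathbf c(A)\|}\rho,\qquad X=\sqrt\nu\cos\angle(\mathbf z,\mathbf c(A)),\qquad D=\frac{\|\mathbf v_A\|^2}{\rho^2}=1+b^2+\frac{2bX}{\sqrt\nu}.$$

On $\mathcal G$,

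$$\frac{\sqrt{tP}}{\omega\sigma}\le b\le\omega\sqrt{tP},\qquad 1-\delta^2\le D\le(1+\delta)(1+\omega^2tP).\tag{13}$$

The law of cosines gives $1-\cos\angle(\mathbf z,\mathbf v_A)\le b^2/(2\sqrt D)$. Hence $H_t(\mathbf v_A)\le\min\{1,\psi(\rho)F_t\}$, where $F_t=e^{h\tau_{K-t}+gt}$ increases with $t$. This also holds for $t=0$.

The weights in (12) sum to one, and $\Pi(S'\setminus A)/\Pi(S')=(\gamma_t/D)^{d/2}$. Thus, on $\mathcal G$, the sum in (12) is at most

$$\psi(\rho)F_{t_0}+\sum_{|A|>t_0}\min\{1,\psi(\rho)(F_{|A|}-F_{t_0})\}\,R_A,\qquad R_A=\min\{1,(\gamma_{|A|}/D)^{d/2}\}.\tag{14}$$

The Gaussian Poincaré inequality gives $\mathbb E\rho\ge\sigma\sqrt{N-1}\ge\sigma\sqrt\nu$, and Gaussian concentration gives $\mathbb Ee^{-u(\rho-\mathbb E\rho)}\le e^{u^2\sigma^2/2}$. Since $a^2\sigma^2/\nu=\sigma^2-1$,

$$\mathbb E\psi(\rho)\le\frac{e^{h^2\sigma^2/2-ha\sigma}}{h\sqrt{2\pi}}=\frac{q_t}{F_t}.\tag{15}$$

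To bound $R_A$, let $\Delta=\nu(D-\gamma_t)/2$, an affine function of $X$ with slope $b\sqrt\nu$. By (13) and $\ln(\gamma_t/D)\le-(D-\gamma_t)/D$, on $\mathcal G$ we have

$$R_A\le\min\{1,e^{-\eta_t\Delta}\}=e^{-s\Delta}\min\{e^{s\Delta},e^{-(\eta_t-s)\Delta}\}.$$

The last minimum integrates over $\Delta$ to $1/s+1/(\eta_t-s)$. The variable $X$ is independent of $(\rho,b)$ and has density at most $\kappa\phi$. Moreover,

$$\max_X\phi(X)e^{-s\Delta}=\frac1{\sqrt{2\pi}}\exp\Big(\frac{s\nu}2(\gamma_t-1)-\frac{s(1-s)\nu b^2}2\Big).$$

Using the lower bound on $b$ in (13), we obtain

$$\mathbb E[\mathbb 1_{\mathcal G}R_A\mid\rho,b]\le C_t\,e^{s\nu(\gamma_t-1)/2}\,e^{-s(1-s)\nu b^2/2}.$$

Put $V=\rho^2/(N\sigma^2)$. Only $V\ge(1-\delta)^2\ge3\xi/2$ matters. Given $\rho$, Lemma 1 bounds the mean of the last factor by $\exp(-n[\xi/V-\xi^2/(2V^2)])$. The bracket is convex for $V\ge3\xi/2$, so it lies above its tangent at $V=1$. With $k=\xi(1-\xi)$,

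$$\mathbb E[\mathbb 1_{\mathcal G}R_A\mid\rho]\le C_t\exp\Big(\frac{s\nu}2(\gamma_t-1)-n\Big(\xi-\frac{\xi^2}2\Big)+nk(V-1)\Big).\tag{16}$$

Since $NV$ is chi-square with $N$ degrees of freedom,

$$\mathbb Ee^{nk(V-1)}=e^{-nk}(1-k)^{-n}\le e^{nk^2/(2(1-k))}\le e^{n\xi^2/2}.$$

The right side of (16) increases with $\rho$, whereas the factor multiplying $R_A$ in (14) decreases. By Chebyshev's association inequality, the mean of their product is at most the product of their means. By (15), the mean of that factor is at most $\min\{1,q_t-q_{t_0}\}$. Summing over the $\binom{K-1}t$ sets $A$ of each size proves (3). ∎

## Appendix B: Proof of Theorem 2

**Lemma 3.** Let $T\in[0,1]$ be a function of $\mathbf y$ and of side information whose law is the same under $\mathbb P$ and $\mathbb P_0$. Suppose that, given the side information, $\mathbf y$ is Gaussian with identity covariance under both laws. If the two means differ by at most $b$ whenever $T$ is not identically zero in $\mathbf y$, then

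$$\mathbb E[1-T]\ge Q(b-Q^{-1}(\mathbb E_0T)).$$

*Proof:* Conditionally on the side information, this is the Neyman–Pearson lemma. The right side is convex in $\mathbb E_0T$, so Jensen's inequality applies. ∎

Given $\mathsf K_{\rm a}=K\ge1$, let

$$T=\mathbb 1\big\{w_K\in\widehat W\setminus\{w_1,\dots,w_{K-1}\}\big\}\min\{1,K/|\widehat W|\}.$$

Under $\mathbb P_0$, let user $K$ be silent. Then $w_K$ is independent of the decoder's input and of the other messages. Hence $\mathbb E_0[T\mid K]$ is at most $K/M$ times the FA probability of the code with $K-1$ users. By (6),

$$\mathbb E_0[T;\mathsf K_{\rm a}\ge1]\le\lambda\epsilon_{\rm FA}/M.\tag{17}$$

Under the true law, let $f=|\widehat W\setminus S|/|\widehat W|$, so that $f\ge1-K/|\widehat W|$. Let $\mathcal E$ be the event that two messages coincide or $w_K\notin\widehat W$. By exchangeability of the users,

$$1-T\le\mathbb 1_{\mathcal E}+f,\qquad \mathbb P[\mathcal E,\ \mathsf K_{\rm a}\ge1]\le\tilde p+\epsilon_{\rm MD}.\tag{18}$$

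Apply Lemma 3 conditionally on $\mathsf K_{\rm a}\ge1$, with $b=a$ and side information consisting of $\mathsf U$, $\mathsf K_{\rm a}$, and the messages. Together with (17) and (18), this gives (7). ∎

## Appendix C: Proof of Theorem 3

Put $\Lambda=\sqrt{2L}\,x$, so that $\lambda_{\rm c}=2n\Lambda/L^2$. From (8),

$$\tau=\sqrt{2L}+o(x),\qquad nP=L+(1+o(1))\Lambda,\qquad P=o(1/L).$$

Also $x^2=o(\Lambda)$, $\Lambda=o(\lambda_{\rm c})$, $\lambda_{\rm c}P\to0$, and $\tilde p=o(Q(x))$. We use $\mathbb E[1/\mathsf K_{\rm a};\mathsf K_{\rm a}\ge1]\le2/\lambda$.

### A. Achievability in Part (a)

Fix $\varepsilon>0$ such that $K_u=\lceil(1+\varepsilon)\lambda+\Lambda\rceil\le(1-2\varepsilon)\lambda_{\rm c}$ for large $L$. The Poisson Chernoff bound gives $\mathbb P[\mathsf K_{\rm a}>K_u]\le e^{-\Omega(\Lambda)}=o(Q(x))$. In Theorem 1, take

$$\alpha=\frac{\epsilon_{\rm FA}}{2K_u},\quad \beta=\frac{\epsilon_{\rm FA}}2,\quad h=x,\quad \delta=\frac14,\quad \tau_j=Q^{-1}\Big(\frac{\beta j}{\kappa M}\Big),\quad d=N-2-2\mu.$$

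This $d$ is admissible because $\mu=O(\Lambda)=o(N)$. The following estimates are uniform in $K\le K_u$.

Both $\Gamma$ and $(1-\alpha)^{-K}$ tend to one, and the first term of (3) is $e^{-\Omega(n)}=o(Q(x))$. Moreover, $h^2(\sigma^2-1)\to0$ and $g=O(x^2/\lambda_{\rm c})\to0$.

Choose $s=\varepsilon\Lambda/(2L)$. Then $C_t=O(1/x)$, and $\xi$ and $P$ are $o(s)$. Since $\ln(M/\alpha)=L+o(\Lambda)$,

$$\frac\nu2(\gamma_t-1)\le t\Big[L+o(\Lambda)+(1+o(1))\frac{tL^2}{2n}\Big]\le t\big[L+(1-2\varepsilon+o(1))\Lambda\big],$$

$$n\xi(1-\xi)=st\,nP\,(1-s-o(s))=st\big[L+(1-\varepsilon/2+o(1))\Lambda\big].$$

As $s\Lambda=\varepsilon x^2$, we get $p_t\le(eK\chi/t)^t$ with $\chi=e^{-\varepsilon^2x^2}$. Take $t_0=\lfloor e^3K\chi\rfloor\le K/2$. Then $p_t\le e^{-2t}$ for $t>t_0$, and $gt_0=O(x^2\chi)\to0$.

All thresholds involved exceed $\sqrt L$, and $(-\ln Q)'(u)\ge u$. With $r=x/\sqrt L\to0$, it follows that

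$$e^{h(\tau_j-\tau_{j'})}\le(j'/j)^r\quad(j\le j'\le K_u),\qquad e^{h(\tau_K-\tau)}\le(1+3\lambda/K)^r.$$

Therefore $q_0\le(1+o(1))Q(x)(1+3\lambda/K)^r$ and $q_{t_0}\le2^re^{gt_0}q_0$. For $t>t_0$ we have $(K-t_0)/(K-t)\le e^t$, so $q_t/q_{t_0}\le e^{(g+r)t}$. The sum in (3) is then at most

$$q_{t_0}\sum_{t\ge1}(e^{(g+r)t}-1)e^{-2t}=o(q_{t_0}).$$

Finally, Jensen's inequality gives $\mathbb E[(1+3\lambda/\mathsf K_{\rm a})^r;\mathsf K_{\rm a}\ge1]\le7^r\to1$. Thus $\epsilon_{\rm MD}\le(1+o(1))Q(x)$.

### B. Converse in Part (a)

We must remove the additive term $\epsilon_{\rm FA}$ from (7). It suffices to consider codes with $\epsilon_{\rm MD}=O(Q(x))$. Append one channel coordinate, ignored by the decoder, so that every codeword has norm exactly $a$. Expectations below are restricted to $\mathsf K_{\rm a}\ge1$.

Let $I_i=\mathbb 1\{\langle\mathbf c_{w_i},\mathbf z\rangle\le-ax\}$, where $\mathbf z$ is the channel noise, and let $\bar I$ be the average of the $I_i$. When $I_K=1$, the likelihood ratio $d\mathbb P/d\mathbb P_0$ is at most $e^{a^2/2-ax}=\phi(x)/\phi(\tau)$. By (17),

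$$\mathbb E[TI_K]\le\phi(x)Q(\tau)/\phi(\tau)\le\phi(x)/\tau=o(Q(x)).$$

Multiply the first inequality in (18) by $I_K$. Exchangeability gives $\mathbb E[fI_K]=\mathbb E[f\bar I]$, and the Cauchy–Schwarz inequality yields

$$(1-o(1))Q(x)\le\epsilon_{\rm MD}+\sqrt{\epsilon_{\rm FA}\,\mathbb E\bar I^2}.\tag{19}$$

It remains to show that $\mathbb E\bar I^2=o(Q(x))$. Let $\mathcal C$ be the event that $\mathsf K_{\rm a}\ge2$ and $\langle\mathbf c_{w_1},\mathbf c_{w_2}\rangle>0.9a^2$. Outside $\mathcal C$, adding the inequalities that define $I_1$ and $I_2$ bounds the conditional mean of $I_1I_2$ by $Q(x/\sqrt{0.95})=o(Q(x))$. Hence

$$\mathbb E\bar I^2\le Q(x)\big(2/\lambda+\mathbb P[\mathcal C]+o(1)\big).$$

Let $\mathcal D=\{w_1\in\widehat W,\ |\widehat W|\le2\mathsf K_{\rm a}\}$. A longer list has $f>1/2$, so

$$\mathbb P[\mathcal D^c,\ \mathsf K_{\rm a}\ge1]\le\tilde p+\epsilon_{\rm MD}+2\epsilon_{\rm FA}.\tag{20}$$

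Consider the alternative law under which user 1 sends $\mathbf c_{w_2}$. The output is then independent of $w_1$, so $\mathcal C\cap\mathcal D$ has probability at most $2\lambda/M$. On $\mathcal C$, the two means differ by less than $a/2$. Lemma 3 gives

$$\mathbb P[\mathcal C\cap\mathcal D]\le Q\big(Q^{-1}(2\lambda/M)-a/2\big)\to0,$$

because both $Q^{-1}(2\lambda/M)$ and $a$ are asymptotic to $\sqrt{2L}$. With (20), this gives $\mathbb P[\mathcal C]\to0$. Now (19) and $\epsilon_{\rm FA}=O(Q(x))$ prove the lower bound in (9).

### C. Part (b)

Let $e_K=\mathbb P[\mathcal D^c\mid\mathsf K_{\rm a}=K]$. Given $K$, Fano's inequality for lists gives $I(w_i;\mathbf y\mid\mathsf U)\ge(1-e_K)L-\ln(4K)$. The messages are independent, so these $K$ mutual informations sum to at most $n\ln(1+KP)$. Thus

$$e_KL\ge L-\ln(4K)-\frac nK\ln(1+KP).$$

Fix $\varepsilon>0$ with $\lambda\ge(1+2\varepsilon)\lambda_{\rm c}$ for large $L$. The function $(n/K)\ln(1+KP)$ decreases in $K$ and equals $L-(\varepsilon+o(1))\Lambda$ at $K=(1+\varepsilon)\lambda_{\rm c}$. Hence $e_K\ge(\varepsilon+o(1))\Lambda/L$ for $(1+\varepsilon)\lambda_{\rm c}\le K\le2\lambda$. This range has probability tending to one, and (20), which holds for every code, proves the claim. ∎

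## Appendix D: Proof of Corollary 1

### A. Converse for $\lambda=50$

The inequality $Q(u)\ge\phi(u)(u^{-1}-u^{-3})$ gives $Q^{-1}(0.05/(P_+M))>13.28$. Also $(0.002+\tilde p)/P_+<Q(2.87)$. By (7), $a>16.15$, so $E_{\rm b}/N_0=a^2/256>1.0188$, which exceeds $0.08$ dB.

### B. Achievability for $\lambda=50$

Take $nP=139$, which is below $0.36$ dB, and

$$\alpha=3\cdot10^{-4},\quad \beta=7\cdot10^{-4},\quad h=3.5,\quad \delta=0.06,\quad d=38335,\quad \tau_j=13.31+\frac{\ln(50/j)}{13.31}.$$

The thresholds are admissible by (10) with $13.31$ in place of $h$. Direct evaluation gives $a\sigma>16.734$, $\mu<62.1$, $g<0.287$, and $\Gamma(1-\alpha)^{-80}<1.718$. Moreover,

$$q_t=\bar q\,\Big(\frac{50}{K-t}\Big)^re^{gt},\qquad \bar q<3.402\cdot10^{-4},\qquad r=\frac{3.5}{13.31}<0.263.$$

The event $\mathsf K_{\rm a}>80$, the first term of (3), and $\tilde p$ together contribute less than $3.6\cdot10^{-5}$ to (2). This follows from $\mathbb P[\mathsf K_{\rm a}>80]\le P_{\mathsf K_{\rm a}}(81)/(1-50/82)$ and $\mathbb E2^{\mathsf K_{\rm a}}=e^{50}$.

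For $K\le80$, take $t_0=0$. Since $1/j\le1/(j+1)+3/((j+1)(j+2))$, we have $\mathbb E[1/\mathsf K_{\rm a};\mathsf K_{\rm a}\ge1]\le0.0212$. The mean of $q_0$ is therefore at most $1.06^r\bar q<1.016\bar q$.

For $t\le79$ we have $0\le\ln\gamma_t\le0.005053t<0.4$, so

$$\frac\nu2(\gamma_t-1)\le\frac\nu2\ln\gamma_t+0.282t^2.$$

With $Y=(K-1)_t/50^t$ and $s'=s\nu/d$, this gives

$$p_t\le C_t\,Y^{1-s'}\,\frac{50^t}{t!}\,e^{-\ell_1t+\ell_2t^2},\tag{21}$$

with the following values.

| Range | $s$ | $\ell_1$ | $\ell_2$ | Bound on $C_t$ |
|---|---|---|---|---|
| $1\le t\le20$ | 0.15 | 3.6317 | 0.0585 | $0.223/\sqrt t$ |
| $21\le t\le57$ | 0.10 | 3.111 | 0.0363 | 0.073 |

To average over $K$, we use $P_{\mathsf K_{\rm a}}(K)\,Y\le P_{\mathsf K_{\rm a}}(K-t)$ for $K>t$.

*Terms with $t\le20$.* Let $J(j)=(50/j)^r(1+1/j)$. From $(1+t/j)^{-r}\ge1-rt/j$ we get

$$q_t-q_0\le\bar q\,J(K-t)(e^{0.287t}-1).$$

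Jensen's and Hölder's inequalities, with $r+1/2\le1-s'$ and $(1+1/j)^2\le1+3/j$, give

$$\mathbb E[Y^{1-s'}J(\mathsf K_{\rm a}-t);\mathsf K_{\rm a}>t]\le\mathbb E[J(\mathsf K_{\rm a})^{1/(1-s')};\mathsf K_{\rm a}\ge1]^{1-s'}\le1.06^r\sqrt{1.0636}<1.05.$$

These terms of the sum in (3) thus have total mean at most $1.05\,\bar q\sum_{t\le20}T_t$, where

$$T_t=0.223\,(e^{0.287t}-1)\,\frac{1.324^t\,e^{0.0585t^2}}{\sqrt t\;t!}.$$

Rounded up, $T_1,\dots,T_{10}$ are

$$0.1041,\ 0.1355,\ 0.1152,\ 0.0784,\ 0.0468,\ 0.0258,\ 0.0136,\ 0.0070,\ 0.0036,\ 0.0019.$$

For $10\le t\le19$, we have $T_{t+1}/T_t\le1.8\,e^{0.0585(2t+1)}/(t+1)<1$. Hence $\sum_{t\le20}T_t<0.551$.

*Terms with $21\le t\le57$.* Bound the minimum in the sum by one. The logarithm of $50^te^{-\ell_1t+\ell_2t^2}/t!$ is convex on this range and is below $-12.5$ at both ends. By (21), the total mean is at most $37\cdot0.073\,e^{-12.5}$.

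*Terms with $58\le t\le79$.* Take $s=0.07$, so that $C_t<0.059$. Use $(K-1)_t\ge t!\ge e^{3.11t}$ and $\binom{K-1}t\le(4/3)^{79}3^{79-t}$. Then

$$\ln(p_t/C_t)\le79\ln(4/3)+(79-t)\ln3-2.411t+0.024t^2\le-13.3,$$

by convexity and evaluation at both ends. This range and the previous one together contribute less than $1.3\cdot10^{-5}$.

Collecting the terms,

$$\epsilon_{\rm MD}\le1.718\big[3.402\cdot10^{-4}(1.016+1.05\cdot0.551)+1.3\cdot10^{-5}\big]+3.6\cdot10^{-5}<10^{-3}.$$

### C. Achievability for $\lambda\le300$

Take $nP=320$ (3.98 dB), $\alpha=\beta=5\cdot10^{-4}$, $h=2$, $\delta=0.12$, $d=38335$, and $\tau_j=13.7$. Then $\Gamma<16$, $q_0<10^{-10}$, and $g<1$.

Let $K\le370$. If $\gamma_t\le e^{kt}$, the exponent in (5) is at most

$$\Phi(t)=\frac{s\nu}2(e^{kt}-1)-n\xi(1-\xi),$$

which is convex in $t$ and vanishes at zero. For both choices below, $C_t<1$.

For $t\le199$, take $s=0.06$ and $k=0.005026$. Then $\Phi(30)<-330$ and $\Phi(199)<-900$. Hence $p_t\le(369e^{-11})^t\le e^{-5t}$ for $t\le30$, and $p_t\le2^{369}e^{-330}<e^{-70}$ for $30\le t\le199$.

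For $t\ge200$, the bound $t!\ge(200/e)^t$ allows $k=0.004802$. With $s=0.015$, we have $\Phi(200)<-420$ and $\Phi(369)<-156$. Since $\binom{K-1}t\le(5/4)^{369}4^{369-t}$, convexity again gives $p_t<e^{-70}$.

With $t_0=0$, it follows that $\epsilon_K<10^{-6}$. For $\lambda\le300$, the Chernoff bound gives $\mathbb P[\mathsf K_{\rm a}>370]<5\cdot10^{-4}$. Hence $\epsilon_{\rm MD}<10^{-3}$. ∎
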